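\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\Fb}{\overline{F}}
\newcommand{\toD}{\overset{D}{\rightarrow}}

\begin{document}
\title[Limit laws for smallest and largest claims]{A short proof of the joint limit laws for smallest and largest insurance claims}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider i.i.d.\ positive claims whose tail is regularly varying with index $-\alpha$, counted by an independent near mixed Poisson process. Albrecher, Robert and Teugels gave eight joint limit laws for the sum of the $s$ largest claims, the next largest claim and the sum of the others. We prove all eight, with some necessary corrections, by integrating the number of claims above a level. The six laws without centering ($\alpha\neq1$) follow from the strong law of large numbers and dominated convergence. The two with centering ($s$ fixed, $\alpha>1$, $\alpha\neq2$) need one moment estimate each and, for $\alpha>2$, the central limit theorem. The claim distribution may have atoms. A varying $s$ is required to tend to infinity in probability, and if it is a fixed proportion of the claims, the corresponding quantile is required to be unique.
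\end{abstract}
\maketitle

\section{Introduction}

A reinsurance treaty on the largest claims divides the total loss into a ceded and a retained part. Actuarial work on this division goes back at least to Ammeter \cite{Am}. For samples of non-random size, the weight of the extreme terms in a sum was studied by Darling \cite{Da}, Arov and Bobrov \cite{AB}, and Chow and Teugels \cite{CT}. Albrecher, Robert and Teugels \cite{ART} allowed a random number of claims. Their main result is a list of eight joint limit laws, according to the heaviness of the tail and the number of claims regarded as large. The purpose of this paper is to give a short proof of the whole list.

Let $X_1,X_2,\ldots$ be independent positive claims with distribution function $F$, where
\[
\Fb(x)=1-F(x)=x^{-\alpha}\ell(x),\qquad x>0,
\]
with $\alpha>0$ and $\ell$ slowly varying. Put $\gamma=1/\alpha$ and $U(y)=\inf\{x:F(x)\geq1-1/y\}$ for $y>1$. The number $N(t)$ of claims up to time $t$ is independent of the claim sizes and is \emph{near mixed Poisson}, which means that $N(t)/t\toD\Theta$ as $t\to\infty$ for some finite random variable $\Theta\ge0$. For real $w$ we write $q_j(w)=E\{\Theta^je^{-w\Theta}\}\in[0,\infty]$.

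Let $X_1^*\leq\cdots\leq X_{N(t)}^*$ be the ordered claims, with $X_j^*=0$ for $j\leq0$. Their total is $S(t)=\Lambda_s(t)+X^*_{N(t)-s}+\Sigma_s(t)$, where
\[
\Lambda_s(t)=\sum_{j=N(t)-s+1}^{N(t)}X_j^*,\qquad
\Sigma_s(t)=\sum_{j=1}^{N(t)-s-1}X_j^*.
\]
The integer $s\geq0$ is chosen by one of three rules:
\begin{itemize}
\item[(F)] $s$ is fixed;
\item[(I)] $s=\lfloor p(t)N(t)\rfloor$, where $p(t)\to0$ and $tp(t)\to\infty$;
\item[(P)] $s=\lfloor p(t)N(t)\rfloor$, where $p(t)=p\in(0,1)$ and the equation $\Fb(x)=p$ has at most one solution.
\end{itemize}
Under (I) and (P) we require that $s\to\infty$ in probability. This is automatic if $\Theta>0$ a.s.

The eight propositions of Sections \ref{sec3}--\ref{sec5} carry the same numbers as in the arXiv text of \cite{ART}, to which all comparisons refer. They depart from that text only where it cannot hold as printed. We correct the formulas in Propositions \ref{P32}, \ref{P33} and \ref{P43}, and add a term for a possible atom of $\Theta$ at zero. Under (P) we state the conditions on the quantile and on the growth of $s$, neither of which can be omitted (Remark \ref{Rcond}).

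The proofs in \cite{ART} expand an exact Laplace transform case by case. They use Stirling's formula and Laplace's method for growing $s$, and second-order expansions for centered sums. Two probabilistic methods for non-random sample sizes are closer to ours. LePage, Woodroofe and Zinn \cite{LWZ} construct the ordered sample from Poisson arrival times, pass to the limit in finitely many terms and estimate the remainder. Janssen \cite{Ja} develops this approach for trimmed sums, and Berkes \cite{Be} traces its origin to L\'evy. Cs\"org\H{o}, Cs\"org\H{o}, Horv\'ath and Mason \cite{CCHM}, and Cs\"org\H{o}, Haeusler and Mason \cite{CHM}, write sums as integrals of the empirical distribution function and obtain Poisson integrals in the limit, using approximations of the empirical process. Both methods apply to wider classes of distributions than ours.

We take the coupling from the first method and the use of integrals from the second. The simplification is that, after integrating over the claim size, one bound controls the largest and the smallest claims under all three rules: a Poisson path lies below a straight line through the origin. The claims need not be truncated, and there is no remainder to estimate. Neither Karamata's theorem nor any limit theorem for stable laws, point processes or empirical processes is used. For centered sums we add a binomial variance bound when $\alpha<2$, of the kind familiar from the $L^1$ theory of empirical processes \cite{BGM}, and a monotone comparison with an i.i.d.\ sum when $\alpha>2$.

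Section \ref{sec2} sets up the integrals and the coupling. Sections \ref{sec3} and \ref{sec4} state the results for $\alpha<1$ and $\alpha>1$, and Section \ref{sec5} those with centering. They are proved in Section \ref{sec6}, and Section \ref{sec7} contains closing comments.

\section{Preliminaries}\label{sec2}

For $x>0$, let $K(x)$ be the number of claims up to time $t$ that exceed $x$. Integrals without limits are over $(0,\infty)$.

\begin{proposition}\label{P21}
We have
\[
\Lambda_s(t)=\int (K(x)\wedge s)\,dx,\qquad
X^*_{N(t)-s}=\int 1_{\{K(x)>s\}}\,dx,
\]
\[
\Sigma_s(t)=\int (K(x)-s-1)^+\,dx.
\]
\end{proposition}

\begin{proof}
The $k$th largest claim exceeds $x$ exactly when $K(x)\geq k$, so it equals $\int1_{\{K(x)\geq k\}}dx$. Sum over $k\leq s$, over $k=s+1$ and over $k\geq s+2$.
\end{proof}

Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit rate Poisson process independent of $\Theta$, and let $\Pi(y)=\#\{k:\Gamma_k<y\}$. The limits will be expressed through
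\[
Z_k=(\Theta/\Gamma_k)^\gamma,\qquad
\Lambda_s=\sum_{k\leq s}Z_k,\qquad \Xi_s=Z_{s+1},\qquad \Sigma_s=\sum_{k\geq s+2}Z_k.
\]
By the same proof, $\Lambda_s$, $\Xi_s$ and $\Sigma_s$ are the integrals of Proposition \ref{P21} with $K$ replaced by
\[
M(x)=\#\{k:Z_k>x\}=\Pi(\Theta x^{-\alpha}).
\]

Only the distribution at each single time $t$ matters, so we may use two standard constructions. First, realize $\Theta$ and all $N(t)$ by evaluating their quantile functions at one uniform variable $W$, independent of $\Pi$. Then $N(t)/t\to\Theta$ a.s. Under (I) and (P) also $s\to\infty$ a.s., since $s$ is nondecreasing in $W$. By conditioning on $W$ and bounded convergence, it suffices to prove the limit laws when
\begin{equation}\label{det}
N(t)=n=n(t)\text{ and }\Theta=\theta\text{ are non-random},\qquad n/t\to\theta\in[0,\infty).
\end{equation}
The Laplace transform of the general limit is then obtained by averaging over $\theta$.

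Second, put $T=\Gamma_{n+1}$. The ratios $\Gamma_k/T$, $k\leq n$, are distributed as an ordered uniform sample, so as in \cite{LWZ} we may take the $k$th largest claim to be $U(T/\Gamma_k)$. Since $U(y)>x$ is equivalent to $y\Fb(x)>1$, this gives
\begin{equation}\label{coup}
K(x)=\Pi\bigl(T\Fb(x)\bigr).
\end{equation}

Fix $\varepsilon>0$ so small that $[\alpha-\varepsilon,\alpha+\varepsilon]$ contains no integer, except possibly $\alpha$ itself, and put $h(x)=\max(x^{-\alpha-\varepsilon},x^{-\alpha+\varepsilon})$. We use regular variation in the following form: there is a constant $c$ such that, for all $x>0$,
\begin{equation}\label{rv}
\lim_{y\to\infty}y\Fb(U(y)x)=x^{-\alpha},\qquad
y\Fb(U(y)x)\leq c\,h(x)\quad(y\geq y_0),
\end{equation}
with $y_0$ independent of $x$. Indeed, $\Fb(U(y))\leq1/y<\Fb(\lambda U(y))$ for every $\lambda\in(0,1)$, so $y\Fb(U(y))\to1$ and the limit follows. Potter's inequality \cite[Theorem 1.5.6]{BGT} provides $x_0$ such that $\Fb(ax)\leq2h(x)\Fb(a)$ whenever $a,ax\geq x_0$. For $ax<x_0\leq a$, apply it at $x_0/a$ to get $\Fb(ax)\leq1\leq2h(x)\Fb(a)/\Fb(x_0)$. Taking $a=U(y)$ gives the bound.

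Finally, put
\[
(b,L(x),g(x))=
\begin{cases}
\bigl(U(1/p(t)),\ x^{-\alpha},\ h(x)\bigr)&\text{under (I)},\\
\bigl(1,\ \Fb(x)/p,\ \Fb(x)\bigr)&\text{under (P)}.
\end{cases}
\]

\begin{proposition}\label{P22}
Assume \eqref{det} and \eqref{coup}. Almost surely there is a finite $C$ such that the following bounds hold for all large $t$, uniformly in $x>0$, and the limits hold for every $x\notin\{Z_1,Z_2,\ldots\}$:
\begin{align}
K(U(t)x)&\to M(x), & K(U(t)x)&\leq Ch(x),\label{A}\\
K(x)/t&\to\theta\Fb(x), & K(x)/t&\leq C\Fb(x),\label{B}\\
\intertext{and, under {\rm(I)} or {\rm(P)},}
K(bx)/s&\to L(x), & K(bx)/s&\leq Cg(x).\label{C}
\end{align}
\end{proposition}

\begin{proof}
By the strong law, $\Gamma_k/k\to1$ and $\Pi(y)/y\to1$. Hence $T/t\to\theta$, and $Tp(t)/s\to1$ under (I) or (P). By \eqref{coup} the three quantities have the form $\Pi(y)/d$, with $d=1,t,s$ respectively. By \eqref{rv}, $y/d$ tends to $\theta x^{-\alpha}$, $\theta\Fb(x)$, $L(x)$ and is bounded by a multiple of $h(x)$, $\Fb(x)$, $g(x)$. As $\Pi$ vanishes near zero, $\sup_{y>0}\Pi(y)/y<\infty$, which gives the bounds. The first limit holds because $\Pi$ is constant between its jumps, and the other two because $d\to\infty$.
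\end{proof}

To compute transforms we use the exponential formula \cite[Section 3.2]{Ki}: if $(r_k)$ is a Poisson process of rate $\theta$ on $(z,\infty)$ and $f\geq0$ is measurable, then
\begin{equation}\label{exp}
E\Bigl\{\exp\Bigl(-\sum_kf(r_k)\Bigr)\Bigr\}=\exp\Bigl(-\theta\int_z^\infty(1-e^{-f(r)})\,dr\Bigr).
\end{equation}
By the Laplace transform of a triple $(Y_1,Y_2,Y_3)$ we mean $E\{e^{-uY_1-vY_2-wY_3}\}$ for $u,v,w\geq0$.

\section{Joint limit laws when $0<\alpha<1$}\label{sec3}

We begin with fixed $s$, where one normalization serves for all three components.

\begin{proposition}\label{P31}
Let $0<\alpha<1$. Under {\rm(F)},
\[
\bigl(\Lambda_s(t),X^*_{N(t)-s},\Sigma_s(t)\bigr)/U(t)\toD(\Lambda_s,\Xi_s,\Sigma_s).
\]
The limit has Laplace transform
\begin{equation}\label{LT}
P(\Theta=0)+\frac1{s!}\int_0^\infty\Bigl(\int_0^ze^{-ur^{-\gamma}}dr\Bigr)^se^{-vz^{-\gamma}}\,q_{s+1}\bigl(z+\psi(z,w)\bigr)\,dz
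\end{equation}
with $\psi(z,w)=\int_z^\infty(1-e^{-wr^{-\gamma}})\,dr$.
\end{proposition}

The substitution $r=z\eta^{-1/\gamma}$ in the inner integrals gives the form printed in \cite{ART}, here and in the later results for fixed $s$. The term $P(\Theta=0)$ is absent there. It is needed to make the transform equal to $1$ at the origin.

When $s$ grows, the large claims take up the entire series $\Lambda=\sum_{k\geq1}Z_k$.

\begin{proposition}\label{P32}
Let $0<\alpha<1$. Under {\rm(I)},
\[
\Bigl(\frac{\Lambda_s(t)}{U(t)},\frac{X^*_{N(t)-s}}{U(1/p(t))},\frac{\Sigma_s(t)}{tp(t)U(1/p(t))}\Bigr)\toD\Bigl(\Lambda,1,\frac{\Theta}{\gamma-1}\Bigr).
\]
The limit has Laplace transform $e^{-v}q_0\bigl(\Gamma(1-\alpha)u^\alpha+w/(\gamma-1)\bigr)$.
\end{proposition}

For a fixed proportion, define
\[
x_p=U(1/p),\qquad m_p=\int(\Fb(x)-p)^+dx.
\]
If $F$ is continuous at $x_p$, then $m_p=(1-p)E\{X_1\mid X_1\leq x_p\}$.

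\begin{proposition}\label{P33}
Let $0<\alpha<1$. Under {\rm(P)},
\[
\bigl(\Lambda_s(t)/U(t),X^*_{N(t)-s},\Sigma_s(t)/t\bigr)\toD(\Lambda,x_p,m_p\Theta).
\]
The limit has Laplace transform $e^{-vx_p}q_0\bigl(\Gamma(1-\alpha)u^\alpha+wm_p\bigr)$.
\end{proposition}

\begin{remark}
In \cite[Proposition 3.2]{ART}, the place of $\Gamma(1-\alpha)u^\alpha$ is taken by an integral with an unbound variable $z$. One must put $z=1$ and divide that integral by $\gamma$. In \cite[Proposition 3.3]{ART}, the quantile should have order $1-p$ rather than $p$, the factor $1/(1-p)$ in the $u$-term should be deleted, and the conditional mean needs the weight $1-p$.
\end{remark}

\begin{remark}\label{Rcond}
Suppose that $N(t)=\lfloor t\rfloor$ and that $\Fb=p$ on an interval. For every $x$ in that interval, $P(X^*_{N(t)-s}>x)=P(K(x)>s)\to1/2$ by the central limit theorem, so the middle component has no constant limit. Hence the uniqueness of the quantile in (P) cannot be omitted. The example $N(t)=0$ shows the same for the condition $s\to\infty$.
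\end{remark}

\section{Joint limit laws when $\alpha>1$}\label{sec4}

Now $\mu=E\{X_1\}$ is finite, and the sum of the small claims is normalized by $t$ under each rule.

\begin{proposition}\label{P41}
Let $\alpha>1$. Under {\rm(F)},
\[
\bigl(\Lambda_s(t)/U(t),X^*_{N(t)-s}/U(t),\Sigma_s(t)/t\bigr)\toD(\Lambda_s,\Xi_s,\mu\Theta).
\]
The limit has Laplace transform \eqref{LT} with $\psi(z,w)=w\mu$.
\end{proposition}

Once $s$ grows, $\Theta$ is the only source of randomness in the limit.

\begin{proposition}\label{P42}
Let $\alpha>1$. Under {\rm(I)},
\[
\Bigl(\frac{\Lambda_s(t)}{tp(t)U(1/p(t))},\frac{X^*_{N(t)-s}}{U(1/p(t))},\frac{\Sigma_s(t)}{t}\Bigr)\toD\Bigl(\frac{\Theta}{1-\gamma},1,\mu\Theta\Bigr).
\]
The limit has Laplace transform $e^{-v}q_0\bigl(u/(1-\gamma)+w\mu\bigr)$.
\end{proposition}

\begin{proposition}\label{P43}
Let $\alpha>1$. Under {\rm(P)},
\[
\bigl(\Lambda_s(t)/t,X^*_{N(t)-s},\Sigma_s(t)/t\bigr)\toD\bigl((\mu-m_p)\Theta,x_p,m_p\Theta\bigr).
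\]
The limit has Laplace transform $e^{-vx_p}q_0\bigl(u(\mu-m_p)+wm_p\bigr)$.
\end{proposition}

\begin{remark}
If $F$ is continuous at $x_p$, then $\mu-m_p=pE\{X_1\mid X_1>x_p\}$. In \cite[Proposition 4.3]{ART} the quantile again has order $p$, and the weights $p$ and $1-p$ are missing. Without them the limits of the two sums would not add up to $\mu\Theta$.
\end{remark}

\begin{remark}
The proofs of Propositions \ref{P41} and \ref{P43} apply unchanged when $\alpha=1$ and $\mu<\infty$.
\end{remark}

\section{Joint limit laws with centered small claims when $\alpha>1$ and $s$ is fixed}\label{sec5}

Let $\Sigma_s^{(\mu)}(t)=\sum_{j=1}^{N(t)-s-1}(X_j^*-\mu)$. We first treat the case of infinite variance.

\begin{proposition}\label{P51}
Let $1<\alpha<2$. Under {\rm(F)},
\[
\bigl(\Lambda_s(t),X^*_{N(t)-s},\Sigma_s^{(\mu)}(t)\bigr)/U(t)\toD(\Lambda_s,\Xi_s,\Sigma_s^{(\mu)}),
\]
where $\Sigma_s^{(\mu)}$ is the a.s.\ absolutely convergent integral
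\begin{equation}\label{cent}
\Sigma_s^{(\mu)}=\int\bigl((M(x)-s-1)^+-\Theta x^{-\alpha}\bigr)\,dx.
\end{equation}
The limit has Laplace transform \eqref{LT} with
\[
\psi(z,w)=\int_z^\infty\bigl(1-wr^{-\gamma}-e^{-wr^{-\gamma}}\bigr)\,dr-\frac{wz^{1-\gamma}}{1-\gamma}.
\]
\end{proposition}

For $\alpha>2$, let $\sigma^2$ be the variance of $X_1$, and let $G$ be standard normal and independent of $(\Theta,\Pi)$.

\begin{proposition}\label{P52}
Let $\alpha>2$. Under {\rm(F)},
\[
\bigl(\Lambda_s(t)/U(t),X^*_{N(t)-s}/U(t),\Sigma_s^{(\mu)}(t)/\sqrt t\bigr)\toD(\Lambda_s,\Xi_s,\sigma\sqrt\Theta\,G).
\]
The limit has Laplace transform \eqref{LT} with $\psi(z,w)=-w^2\sigma^2/2$.
\end{proposition}

These two transforms can be infinite when $\Theta$ has a heavy tail, and the formulas are identities in $(0,\infty]$. The convergence in distribution requires no moment of $\Theta$.

\section{Proofs}\label{sec6}

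We work under \eqref{det} and \eqref{coup}. Limits are almost sure unless stated otherwise.

\begin{proof}[Proof of Proposition \ref{P31}]
Substitute $U(t)x$ for $x$ in Proposition \ref{P21}. The integer $K(U(t)x)$ vanishes where $Ch(x)<1$, so all three integrands are supported by a bounded interval independent of $t$. The first two are bounded. Hence \eqref{A} and dominated convergence give, for every $\alpha>0$,
\begin{equation}\label{top}
\bigl(\Lambda_s(t),X^*_{n-s}\bigr)/U(t)\to(\Lambda_s,\Xi_s).
\end{equation}
The third integrand is at most $Ch$, which is integrable at zero for $\alpha<1$. So $\Sigma_s(t)/U(t)\to\Sigma_s<\infty$ as well.

It remains to compute the transform. For $\theta=0$ the limit is zero. For $\theta>0$, the points $r_k=\Gamma_k/\theta$ form a Poisson process of rate $\theta$, and $Z_k=r_k^{-\gamma}$. The point $r_{s+1}$ has density $\theta^{s+1}z^se^{-\theta z}/s!$. Given $r_{s+1}=z$, the earlier points are an ordered uniform sample from $(0,z)$, and the later ones are an independent Poisson process on $(z,\infty)$. By \eqref{exp}, the conditional transform is therefore
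\[
\Bigl(\frac1z\int_0^ze^{-ur^{-\gamma}}dr\Bigr)^se^{-vz^{-\gamma}}e^{-\theta\psi(z,w)}.
\]
Integrating against the density and averaging over $\theta$ gives \eqref{LT}, by Tonelli's theorem.
\end{proof}

This computation gives \eqref{LT} for any third component that vanishes for $\theta=0$ and, given $r_{s+1}=z$, is independent of $r_1,\ldots,r_s$ with transform $e^{-\theta\psi(z,w)}$. In the other results for fixed $s$ we therefore only have to identify $\psi$.

\begin{proof}[Proof of Propositions \ref{P32} and \ref{P33}]
Since $s\to\infty$, the domination just used gives
\[
\frac{\Lambda_s(t)}{U(t)}=\int\bigl(K(U(t)x)\wedge s\bigr)\,dx\to\int M(x)\,dx=\Lambda.
\]
By \eqref{C}, and because $L=1$ at no more than one point,
\begin{align}
\frac{X^*_{n-s}}{b}&=\int1_{\{K(bx)/s>1\}}\,dx\to\int1_{\{L(x)>1\}}\,dx,\label{mid}\\
\frac{\Sigma_s(t)}{sb}&=\int\Bigl(\frac{K(bx)}s-1-\frac1s\Bigr)^+dx\to\int(L(x)-1)^+dx.\notag
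\end{align}
The majorants are $1_{\{Cg>1\}}$, which is integrable for every $\alpha$, and $(Cg-1)^+$, which is integrable for $\alpha<1$. The limits equal $1$ and $1/(\gamma-1)$ under (I), and $x_p$ and $m_p/p$ under (P). Since $s/(tp(t))\to\theta$, the stated convergences follow. The transforms follow from \eqref{exp} and $\int(1-e^{-ur^{-\gamma}})\,dr=\Gamma(1-\alpha)u^\alpha$.
\end{proof}

\begin{proof}[Proof of Propositions \ref{P41}--\ref{P43}]
Put $p=0$ under (F) and (I), so that $(s+1)/t\to\theta p$ under all three rules. By \eqref{B}, with the integrable majorant $C\Fb$,
\[
\frac{\Sigma_s(t)}t=\int\Bigl(\frac{K(x)}t-\frac{s+1}t\Bigr)^+dx\to\theta m_p,\qquad\text{where }m_0=\mu.
\]
Together with \eqref{top}, this proves Proposition \ref{P41}. Under (I) and (P), the middle component is given by \eqref{mid}. By \eqref{C}, with the integrable majorant $(Cg)\wedge1$,
\[
\frac{\Lambda_s(t)}{sb}=\int\Bigl(\frac{K(bx)}s\wedge1\Bigr)dx\to\int(L(x)\wedge1)\,dx.
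\]
The limit is $1/(1-\gamma)$ under (I) and $(\mu-m_p)/p$ under (P). Multiplying by $s/(tp(t))\to\theta$ gives the stated limits, whose transforms are immediate.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P51}]
Put
\[
D_t(x)=K(U(t)x)-n\Fb(U(t)x),\qquad D(x)=M(x)-\theta x^{-\alpha}.
\]
The count $K(U(t)x)$ is binomial. By \eqref{rv}, its mean is at most $c'h(x)$ for large $t$, with $c'$ non-random. Hence
\[
E\{D_t(x)^2\}\leq c'h(x),\qquad E|D_t(x)|\leq H(x):=\min\bigl(2c'h(x),\sqrt{c'h(x)}\bigr),
\]
and $H$ is integrable because $1<\alpha\pm\varepsilon<2$. For each fixed $x$ we have $D_t(x)\to D(x)$ a.s.\ by \eqref{A}, and thus in $L^1$ by the second moment bound. So $E|D(x)|\leq H(x)$, and dominated convergence gives $\int E|D_t(x)-D(x)|\,dx\to0$. Therefore
\[
\frac{S(t)-n\mu}{U(t)}=\int D_t(x)\,dx\to\int D(x)\,dx\quad\text{in }L^1.
\]
Now $\Sigma_s^{(\mu)}(t)$ differs from $S(t)-n\mu-\Lambda_s(t)-X^*_{n-s}$ by at most $(s+1)\mu$. By \eqref{top}, the triple converges in probability, with third component $\int D(x)\,dx-\int(M(x)\wedge(s+1))\,dx$. This is \eqref{cent}.

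To find $\psi$, let $\theta>0$, let $V_\delta$ be the integral \eqref{cent} taken over $(\delta,\infty)$, and put $f_\delta(r)=(r^{-\gamma}-\delta)^+$. Then
\[
V_\delta=\sum_{k\geq s+2}f_\delta(r_k)-\theta\int f_\delta(r)\,dr.
\]
By \eqref{exp}, $E\{e^{-wV_\delta}\mid r_{s+1}=z\}=e^{-\theta\psi_\delta(z,w)}$, where
\[
\psi_\delta(z,w)=\int_z^\infty\bigl(1-wf_\delta(r)-e^{-wf_\delta(r)}\bigr)\,dr-w\int_0^zf_\delta(r)\,dr.
\]
As $\delta\downarrow0$, monotone convergence gives $\psi_\delta\downarrow\psi$, which is finite because $1/2<\gamma<1$. The same formula at $2w$ shows that $e^{-wV_\delta}$ is conditionally bounded in $L^2$. We may thus pass to the limit, and $\Sigma_s^{(\mu)}$ has conditional transform $e^{-\theta\psi(z,w)}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P52}]
Restart the Poisson process at $\Gamma_{s+1}$: put $\Gamma_j'=\Gamma_{s+1+j}-\Gamma_{s+1}$, $m=(n-s-1)^+$ and
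\[
S'=\sum_{j=1}^mU(\Gamma'_{m+1}/\Gamma'_j).
\]
Then $S'$ is distributed as $X_1+\cdots+X_m$ and is independent of $(\Lambda_s,\Xi_s)$. By the central limit theorem (or Chebyshev's inequality if $\theta=0$),
\begin{equation}\label{clt}
\bigl(\Lambda_s,\Xi_s,(S'-m\mu)/\sqrt t\bigr)\toD(\Lambda_s,\Xi_s,\sigma\sqrt\theta\,G).
\end{equation}
For $1\le j\leq m$ we have
\[
\frac{\Gamma'_{m+1}}{\Gamma'_j}=\frac{T-\Gamma_{s+1}}{\Gamma_{s+1+j}-\Gamma_{s+1}}\geq\frac{T}{\Gamma_{s+1+j}},
\]
so $S'\geq\Sigma_s(t)$. For $2<\beta<\alpha$, it follows that
\[
E|S'-\Sigma_s(t)|\leq n\mu-E\{\Sigma_s(t)\}\leq(s+1)E\{X_n^*\}\leq(s+1)\bigl(nE\{X_1^\beta\}\bigr)^{1/\beta}=o(\sqrt t).
\]
By this and \eqref{top}, the difference between the triple in the proposition and the left side of \eqref{clt} tends to zero in probability. Finally, $E\{e^{-w\sigma\sqrt\theta G}\}=e^{\theta w^2\sigma^2/2}$ identifies $\psi$.
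\end{proof}

\section{Conclusion}\label{sec7}

The ceded sum, the largest retained claim and the sum of the other claims are integrals of one counting function. In the Poisson coupling, the six limit laws without centering hold path by path, and the condition on $\alpha$ only decides which majorant is integrable. The two centered laws come from the same coupling. Since the limits are constructed as random variables before their transforms are computed, the argument needs neither smoothness of the claim distribution nor moments of the claim number. As in \cite{ART}, we have left aside the case $\alpha=1$ with infinite mean and the centered case $\alpha=2$.

\end{document}
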